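# A Sharp Density Threshold for Sparse Input Allocation in Quantum Lattice Systems with an Isolated Quasi-Particle Band

Claude

*Autonomous unpublished manuscript*

## Abstract

Controllability allocation scores distribute input intensity over the sites of a quantum many-body system, but they do not tell how many sites must be driven. In this paper, we determine this number for a class of translation-invariant spin systems on $\mathbb Z^d$ in a stationary state, with one single-site operator serving as input Hamiltonian and as output. We assume that the linear response consists of an isolated analytic quasi-particle band, satisfying a nondegeneracy condition, and a background without spectral atoms. Let $\nu$ be the density of states of the band, and drive a fixed fraction $\alpha/T$ of the sites for a time $T$. For $d\ge3$, the threshold for controlling the outputs at all sites with bounded energy as $T\to\infty$ is
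$$\alpha_c=\pi\|\nu\|_\infty .$$
Above it, a random periodic placement has a uniformly positive output Gramian, and the nonlinear dynamics reaches every output profile in an $\ell^\infty$ ball of radius polynomial in $1/T$. Below it, the worst-case small-signal energy diverges for every placement, exponentially in $T$ if there is no background. The assumptions hold for hard-core bosons started from the empty lattice, with any nearest-neighbor interaction. In dimensions one and two, no finite $\alpha$ suffices. The construction uses a sampling estimate without logarithmic loss for incoherent Gramians of arbitrary rank.

## 1. Introduction

A large quantum system has an extensive number of local observables, while control lines are usually scarce. One line can influence many observables if it is given enough time. It is therefore natural to ask how the number of lines trades against the duration of the control.

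Yaegashi, Sato and Ohki [1] introduced the volumetric controllability allocation score (V-CAS) for quantum systems. It is the probability vector $\widehat p$ that maximizes $\log\det\sum_jp_jW_j(T)$, where $W_j(T)$ is the output Gramian of the $j$-th local channel. They left open how to pass from this vector to a prescribed number of channels, and when the linearized description predicts finite-amplitude control. We study both questions in the thermodynamic limit, with far fewer channels than outputs.

Several related results are known in linear control theory. The largest eigenvalue multiplicity gives the number of unconstrained inputs needed for controllability [2], but few inputs can require exponentially large energy [3]. About $r/T$ active inputs per step suffice for $r$ states when the active set may change at every step [4]. The tradeoff between rank and horizon for arbitrary input directions is studied in [5]. For fixed sites, the closest works concern sensor densities for diffusive flows [6] and observable sets for lattice Schrödinger equations [7]. The latter are characterized in one dimension, and in higher dimensions even very dense sets can fail. To our knowledge, a sharp relation between the density of fixed single-site channels and the horizon has not been obtained in this setting, even for a single particle on $\mathbb Z^3$.

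Three difficulties have to be overcome. First, the converse must cover every placement. Second, each channel contributes a Gramian of effective rank proportional to $T$. Matrix Chernoff bounds [8] and higher-rank Kadison–Singer estimates [9] then lose a logarithm, and so miss even the order $1/T$. Finally, the nonlinear terms must be controlled at infinitely many outputs simultaneously.

Our contributions are the following.

- For an isolated nondegenerate band in $d\ge3$ with an atomless background, we prove that the critical channel density is $\pi\|\nu\|_\infty/T$ (Theorem 1).
- We round any allocation of sufficiently incoherent Gramians to an unweighted set of channels, with no logarithmic loss (Theorem 2). For the V-CAS, this gives a guarantee against the best set of the same size.
- For every translation-invariant finite-range system in a stationary state, we bound the Gramian of an arbitrary placement (Proposition 2). We also show that a positive Gramian gives exact finite-amplitude control near the nominal output (Proposition 1).

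Section 2 introduces the dynamics and the Gramian. Section 3 states the threshold and the two estimates behind it. Section 4 treats two models, and Section 5 concludes. The proofs are collected in the appendices.

**Notation.** The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries the normalized measure $dq$, and $|Q|$ is the measure of $Q\subset\mathbb T^d$. For an interval $I$, $|I|$ is its length. We put $\widehat f(q)=\sum_xf(x)e^{-iq\cdot x}$. For operators, $\|\cdot\|$ is the operator norm, $|A|=(A^*A)^{1/2}$, and $\operatorname{Im}A=(A-A^*)/2i$. The letters $c,C$ denote positive constants that may change between occurrences.

## 2. Preliminaries

In this section, we define the input-output system on the infinite lattice and relate its Gramian to the nonlinear dynamics.

### 2.1 Quantum Lattice Dynamics

Each site of $\mathbb Z^d$ carries the same finite-dimensional Hilbert space. The drift $H_0$ is translation invariant and has finite range. The initial state $\langle\cdot\rangle$ is translation invariant and stationary under $H_0$. Let $O_x$ be the translates of a single-site Hermitian operator of norm at most one. As in the experiments of [1], the same operators serve as inputs and outputs.

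A *placement* is a set $S\subset\mathbb Z^d$. The controlled Hamiltonian is
$$H(t)=H_0+\sum_{x\in S}u_x(T-t)\,O_x,\qquad u_x\in L^2([0,T];\mathbb R),$$
so that inputs are indexed backward from the terminal time. We write $\|u\|_p$ for the $\ell^p$ norm of $(\|u_x\|_{L^2})_{x\in S}$ and call $\|u\|_2^2$ the energy. The output $\mathcal Y(u)\in\ell^\infty(\mathbb Z^d)$ lists the changes in the expectations of all $O_x$ at time $T$.

The infinite-volume dynamics exists and satisfies the Lieb–Robinson bound [10]
$$\|[O_x(t),O_y(t')]\|\le g(|x-y|),\qquad g(r)=\min\{2,Ce^{vT-r}\},\qquad t,t'\in[0,T].\tag{1}$$
The constants are independent of $u$. Indeed, passing to the interaction picture of the on-site terms preserves the norms and supports of the interactions.

### 2.2 Output Controllability Gramian

Let $R(x,t)=i\langle[O_0,O_x(t)]\rangle$ be the response function of the uncontrolled system. The derivative of $\mathcal Y$ at zero is
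$$J_Su=\sum_{x\in S}A_xu_x,\qquad (A_xu)(y)=\int_0^TR(y-x,t)u(t)\,dt .$$
The output Gramian is $W_S=J_SJ_S^*=\sum_{x\in S}A_xA_x^*$, acting on $\ell^2(\mathbb Z^d)$. Let $\lambda(S,T)$ be the bottom of its spectrum. Then $1/\lambda(S,T)$ is the worst-case energy for a unit output variation in the linearized system.

Let $D(S)$ be the lower limit of $|S\cap\Lambda|/|\Lambda|$ along centered cubes $\Lambda$. The best performance at density $\rho$ is
$$\lambda_*(\rho,T)=\sup\{\lambda(S,T):D(S)\le\rho\}.$$

### 2.3 Finite-Amplitude Property of the Gramian

The number $\lambda(S,T)$ also governs the nonlinear problem near the nominal output.

**Proposition 1.** *There is a constant $C$, depending only on $d$ and $H_0$, such that the following hold for all $S$ and $T\ge2$, with $\lambda=\lambda(S,T)$.*

1. *Suppose that $\lambda>0$, and put $\Gamma=(T/\min\{\lambda,1\})^C$. Every real profile $z$ with $\|z\|_\infty\le1/\Gamma$ equals $\mathcal Y(u)$ for an input with $\|u\|_\infty\le\Gamma\|z\|_\infty$. If $z\in\ell^2$, this input also satisfies $\|u\|_2^2\le4\|z\|_2^2/\lambda$.*
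2. *Suppose that, for every finitely supported real $z$ and all sufficiently small $s>0$, the profile $sz$ is reached with energy at most $K\|sz\|_2^2$. Then $\lambda\ge1/K$.*

*Proof.* See Appendix A.

## 3. Sparse Controllability Allocation

### 3.1 The Threshold

We assume that the response contains a stable quasi-particle.

**Assumption 1 (Isolated band).** For all $t\in\mathbb R$,
$$\widehat R(q,t)=Z(q)\sin(E(q)t)+\int e^{-i\omega t}\,\mathfrak m_q(d\omega).$$
The functions $Z$ and $E$ are real, even and analytic, with $E>0$ and $Z_{\min}:=\min|Z|>0$. The complex measures $\mathfrak m_q$ have uniformly bounded total variation, and their supports stay at a fixed positive distance from $\pm E(\mathbb T^d)$.

**Assumption 2 (Nondegeneracy).** The critical points of $E$ are nondegenerate. As a periodic function on $\mathbb R^d$, $E$ is not constant on any affine hyperplane.

Define
$$\alpha_c=\pi\sup_I\frac{|E^{-1}(I)|}{|I|}\in(0,\infty],\qquad \eta^2=\int\sum_\omega|\mathfrak m_q(\{\omega\})|^2\,dq,$$
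where $I$ ranges over intervals. Thus $\alpha_c=\pi\|\nu\|_\infty$ when the band has a density of states $\nu$. The condition $\eta=0$ says that the background has no atoms for almost every $q$.

**Theorem 1 (Sharp threshold).** *Suppose that Assumption 1 holds.*

**(a)** *Let $d\ge3$, and suppose that Assumption 2 holds. Then $\alpha_c<\infty$, and for every $\alpha>\alpha_c$,*
$$\liminf_{T\to\infty}\lambda_*(\alpha/T,T)\ \ge\ \frac{Z_{\min}^2}{2}\big(\sqrt\alpha-\sqrt{\alpha_c}\big)^2 .$$
*To obtain a placement, put $L=\lceil T^2\rceil$, draw $\lfloor\alpha L^d/T\rfloor$ sites independently and uniformly from a cube of side $L$, and repeat them periodically. This achieves the bound up to any fixed error, with probability tending to one.*

**(b)** *In every dimension, for every $0<\alpha<\alpha_c$,*
$$\limsup_{T\to\infty}\lambda_*(\alpha/T,T)\le C\eta^2 .$$
*If $\mathfrak m_q=0$ for all $q$, then $\lambda_*(\alpha/T,T)\le Ce^{-cT}$ for large $T$. The constants depend only on $\alpha$, $E$ and $Z$.*

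*Proof.* See Appendix D for (a) and Appendix B for (b).

For $d\ge3$ and $\eta=0$, the two parts meet at $\alpha_c$. By Proposition 1, the same constant is the threshold for small-signal control of the nonlinear system with bounded energy. Above it, profiles of size $T^{-C}$ are reached exactly at all sites at once.

The constant has a simple interpretation. The sine transform of an input of duration $T$ has about $T|I|/\pi$ degrees of freedom in a frequency window $I$. That window contains $|E^{-1}(I)|$ modes per site. Theorem 1 says that this count is the only obstruction, although all windows must be served by the same sites.

**Remark 1 (Low dimensions).** Under Assumption 2, $\nu$ is unbounded near an extremum of $E$ when $d=1$. When $d=2$, it is unbounded near a saddle, which a Morse function on $\mathbb T^2$ must have. Hence $\alpha_c=\infty$, and no finite $\alpha$ suffices if $\eta=0$.

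**Remark 2 (Relation to the V-CAS).** For a translation-invariant system on a finite torus, concavity shows that the uniform allocation is a V-CAS whenever the scoring problem is feasible. The placement in (a) is sampled from this allocation. The relaxed Gramian, however, does not detect the threshold. If $\mathfrak m_q=0$, the operator $(\alpha/T)\sum_xA_xA_x^*$ converges to the Fourier multiplier $\alpha Z^2/2$, which is uniformly positive for every $\alpha>0$. Below $\alpha_c$, it therefore overestimates the smallest eigenvalue of every actual placement exponentially.

### 3.2 A Bound for Arbitrary Placements

The converse follows from a dimension count in the manner of Landau [11]. It needs neither Assumption 1 nor Assumption 2.

**Proposition 2.** *For every placement $S$, measurable $Q\subset\mathbb T^d$, and finite-dimensional subspace $\mathcal F\subset L^2([0,T];\mathbb C)$,*
$$\lambda(S,T)\big(|Q|-D(S)\dim\mathcal F\big)\le D(S)\int_Q\operatorname{dist}\big(\widehat R(q,\cdot),\mathcal F\big)^2dq .\tag{2}$$

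*Proof.* See Appendix B.

Taking $\mathcal F=\{0\}$ gives two consequences. First, suppose that $\widehat R(q,\cdot)$ is bounded with zero long-time mean square for a set of $q$ of positive measure. Then $\lambda_*(\alpha/T,T)\to0$ for every $\alpha$, so undamped excitations are necessary for control at density $O(1/T)$.

Second, under Assumption 1 with $\eta=0$, shrinking $Q$ to a minimum of $|Z|$ gives $\limsup_T\lambda_*(\alpha/T,T)\le\alpha Z_{\min}^2/2$. The bound in Theorem 1(a) therefore has the correct leading term as $\alpha\to\infty$.

### 3.3 Rounding an Allocation

The construction uses the following finite-dimensional estimate, which does not require translation invariance.

**Theorem 2 (Rounding of incoherent Gramians).** *For every $\beta>1$ and $\varepsilon>0$, there is a constant $C$ with the following property. Let $W_1,\dots,W_m$ be positive semidefinite $r\times r$ matrices, and put $N=\max\{m,r,3\}$. Let $p$ be a probability vector with $W(p)=\sum_jp_jW_j\succ0$, and choose $\kappa>0$ such that*
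$$X_j:=\kappa^{-1}W(p)^{-1/2}W_jW(p)^{-1/2}\preceq I\qquad\text{for all }j .$$
*Let $0<\mu\le e^{-C\sqrt{\log N}}$. Write $i\sim j$ if $i=j$ or $\|X_i^{1/2}X_j^{1/2}\|>\mu$, and suppose that*
$$\kappa\sum_{j\sim i}p_j\le\mu\qquad\text{for all }i.\tag{3}$$
*If $S$ is the set of values taken by $k\ge\beta\kappa$ independent draws from $p$, then with probability at least $1-\varepsilon$,*
$$\sum_{j\in S}W_j\succeq\big((\sqrt\beta-1)^2-\varepsilon\big)\,\kappa\,W(p).$$

*Proof.* See Appendix C.

Take $p=\widehat p$ and $k=\lceil\beta\kappa\rceil$. Every set $S'$ of at most $k$ channels satisfies $\det\sum_{j\in S'}W_j\le k^r\det W(\widehat p)$. Hence, when (3) holds, sampling from the V-CAS attains the best value of $\det^{1/r}$ among such sets up to the factor $(1-\beta^{-1/2})^2-o(1)$, where the error vanishes as $C\to\infty$. The number $k$ can be much smaller than $r$.

The constant $(\sqrt\beta-1)^2$ is the lower Marchenko–Pastur edge. For incoherent frames of rank one, the bulk spectrum of random subsets is determined in [12]. Here we need the smallest eigenvalue for summands of growing rank. The proof combines a moving barrier [13] with the idea of following a resolvent along characteristics on which it is a martingale [14]. Rejection of coherent pairs during sampling also appears in [15].

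## 4. Applications to Many-Body Models

### 4.1 Hard-Core Bosons

Consider the homogeneous $d$-dimensional version of the model used in [1],
$$H_0=-\sum_{\langle xy\rangle}(b_x^\dagger b_y+b_y^\dagger b_x)+V\sum_{\langle xy\rangle}n_xn_y+h_0\sum_xn_x,\qquad h_0>2d,\quad V\in\mathbb R .$$
We start from the empty lattice and take $O_x=b_x+b_x^\dagger$. Equivalently, this is a polarized XXZ magnet with transverse inputs and outputs.

The one-particle sector is invariant, so Assumption 1 holds with
$$E(q)=h_0-2\sum_i\cos q_i,\qquad Z=-2,\qquad \mathfrak m_q=0 .$$
The critical points of $E$ are nondegenerate. On a hyperplane, $\cos q_i$ can be constant or cancel against another term only if $q_i$ or some $q_i\pm q_j$ is constant there. A single linear relation allows this for at most two indices. Thus Assumption 2 holds for $d\ge3$.

Fourier inversion of the density of states, with the Bessel function $J_0$, gives the following result.

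**Corollary 1.** *For this model, with $d\ge3$ and any $V$,*
$$\alpha_c=\max_{\omega}\int_0^\infty\cos(\omega t)\,J_0(2t)^d\,dt .$$
*If $\alpha>\alpha_c$, then $\liminf_T\lambda_*(\alpha/T,T)\ge2(\sqrt\alpha-\sqrt{\alpha_c})^2$. If $\alpha<\alpha_c$, then $\lambda_*(\alpha/T,T)\le Ce^{-cT}$ for large $T$.*

### 4.2 Transverse-Field Ising Model

Let $H_0=\sum_xn_x-\gamma\sum_{\langle xy\rangle}O_xO_y$, with the same $O_x$, with $d\ge3$, and with small $\gamma>0$. Let $\Omega$ be the ground state. By [16, Theorems 3 and 4], the spectrum near $1$ is an isolated analytic one-particle band with a translation-covariant orthonormal basis $\xi_x$. The remaining nonzero spectrum lies above $2-O(\gamma)$.

The expansions (8), (23), (24) and the clustering bound (16) of [16] show that, for each local $A$, the numbers $\langle\xi_x,A\Omega\rangle$ decay exponentially in $x$, uniformly in $\gamma$. They also show that these numbers converge to their uncoupled values as $\gamma\to0$. Their Fourier series $a_A$ are therefore analytic and converge in $C^\infty$.

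In particular, $Z=-2|a_{O_0}|^2\to-2$. The identity
$$[H_0,b_0^\dagger]=b_0^\dagger-\gamma(1-2n_0)\sum_{|y|=1}O_y$$
gives $(E-1)/\gamma\to-2\sum_i\cos q_i$ in $C^\infty$. Clustering bounds the total variation of $\mathfrak m_q$, and inversion symmetry gives evenness. Assumption 2 is open in the $C^2$ topology, since hyperplanes meeting a period cell form a compact family.

Both assumptions therefore hold for small $\gamma$, and Theorem 1 applies to this correlated ground state. We do not know whether $\eta=0$ here, because of possible bound states. Thus $\alpha>\alpha_c$ is sufficient, while the converse holds in the quantitative form of Theorem 1(b).

## 5. Concluding Remarks

### 5.1 Summary

For an isolated nondegenerate band in $d\ge3$ with an atomless background, the critical density of fixed local channels is $\pi\|\nu\|_\infty/T$. Sampling from the uniform allocation succeeds at every larger constant, and no placement succeeds at a smaller one. Above the threshold, the Gramian also yields exact nonlinear control near the nominal output.

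### 5.2 Future Directions

First, we have not treated the critical value $\alpha=\alpha_c$ or determined the critical densities for $d\le2$. Second, several stable bands can share the task, and (2) provides a starting point for that case. Third, the radius in Proposition 1 decreases polynomially with $T$. Our results do not settle the cost of targets of fixed size, for which strong nonlinear driving may behave differently.

## Appendix A. Proof of Proposition 1

We derive the following estimates in finite volume. They are uniform in the volume and pass to the limit.

The second derivative of $\mathcal Y(u)_y$ has as its kernel the expectation of a double commutator $[O_x(t),[O_{x'}(t'),O_y(T)]]$ of the controlled dynamics. By (1), this commutator has norm at most $2g(|x'-y|)$. By the Jacobi identity, it also has norm at most $2g(|x-x'|)+2g(|x-y|)$. It is therefore bounded by
$$4g\big(\tfrac12\max\{|x-y|,|x'-y|\}\big),$$
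whose sum over $x,x'$ is $O(T^{2d})$.

Put $\mathcal N(u)=\mathcal Y(u)-J_Su$ and $a=CT^{2d+1}$. Taylor's formula and Minkowski's inequality give
$$\|\mathcal N(u)-\mathcal N(u')\|_\infty\le a\max\{\|u\|_\infty,\|u'\|_\infty\}\|u-u'\|_\infty,\qquad \|\mathcal N(u)\|_2\le a\|u\|_\infty\|u\|_2 .\tag{4}$$

We next bound $W_S^{-1}$ on $\ell^\infty$ by the Combes–Thomas argument [17]. We have $|(W_S)_{xy}|\le T\sum_{x'}g(|x-x'|)g(|y-x'|)$. For a bounded $1$-Lipschitz function $\psi$ and $0<\theta\le1/T$, Schur's test gives
$$\|e^{\theta\psi}W_Se^{-\theta\psi}-W_S\|\le C\theta T^{2d+2}.$$
Choose $\theta=c\min\{\lambda,1\}T^{-2d-2}$, so that the right side is at most $\lambda/2$. Taking $\psi=\min\{|\cdot-y|,|x-y|\}$ gives $|(W_S^{-1})_{xy}|\le2\lambda^{-1}e^{-\theta|x-y|}$.

Consequently, the right inverse $\mathcal R=J_S^*W_S^{-1}$ has $\ell^\infty$ operator norm at most $B=(T/\min\{\lambda,1\})^C$. Its $\ell^2$ operator norm is $\lambda^{-1/2}\le B$.

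If $4aB^2\|z\|_\infty\le1$, then (4) makes $u\mapsto\mathcal R(z-\mathcal N(u))$ a contraction of the ball $\|u\|_\infty\le2B\|z\|_\infty$. Its fixed point satisfies $\mathcal Y(u)=z$. For $z\in\ell^2$, the iterates starting from zero obey
$$\|u^{(n+1)}\|_2\le\lambda^{-1/2}\|z\|_2+\tfrac12\|u^{(n)}\|_2 .$$
Fatou's lemma completes the proof of part 1.

For part 2, take the inner product of $sz=J_Su+\mathcal N(u)$ with $z$. By (4) and $\|u\|_\infty\le\|u\|_2$,
$$s\|z\|_2^2\le s\sqrt K\,\|z\|_2\,\|J_S^*z\|_2+O(s^2).$$
Letting $s\to0$ gives $\|J_S^*z\|_2^2\ge\|z\|_2^2/K$ on a dense set. ∎

## Appendix B. Proofs of the Converse Bounds

### B.1 Proof of Proposition 2

Let $P$ be the Fourier projection onto $Q$, and let $\Pi$ be the orthogonal projection onto the complex conjugate of $\mathcal F$. For every $x$, the squared Hilbert–Schmidt norm of $PA_x(I-\Pi)$ equals the integral in (2), which we denote by $e$.

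Fix a cube $\Lambda$. Let $P'$ project onto the orthogonal complement, in $\ell^2(\Lambda)$, of the ranges of $1_\Lambda PA_x\Pi$ for $x\in S\cap\Lambda$. Then
$$\operatorname{tr}(P'P)\ge|\Lambda||Q|-|S\cap\Lambda|\dim\mathcal F .$$
On the other hand,
$$\lambda(S,T)\operatorname{tr}(P'P)\le\sum_{x\in S}\|P'PA_x\|_{\rm HS}^2\le|S\cap\Lambda|\,e+\sum_{x\notin\Lambda}\|1_\Lambda PA_x\|_{\rm HS}^2 .$$
The last sum has the form $\sum_{x\notin\Lambda,\,y\in\Lambda}k(y-x)$ with $k\in\ell^1$, so it is $o(|\Lambda|)$. Divide by $|\Lambda|$ and pass to the limit along cubes realizing $D(S)$. ∎

### B.2 Proof of Theorem 1(b)

Choose an interval $I$ and $\delta>0$ such that $Q=E^{-1}(I)$ satisfies
$$|Q|>\alpha(1+\delta)(|I|+2\delta)/\pi .$$
Put $T'=(1+\delta)T$ and $\omega_k=\pi k/T'$. Let $\mathcal F$ be spanned by the functions $\sin(\omega_kt)$ with $\operatorname{dist}(\omega_k,I)\le\delta$. Then $|Q|-(\alpha/T)\dim\mathcal F\ge c$ for large $T$.

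Let $\chi$ be the indicator of $[-T-\delta T/2,\,T+\delta T/2]$ convolved with the centered Gaussian density of variance $T$. Its Fourier transform is real and satisfies $|\widehat\chi(\omega)|\le2T'e^{-T\omega^2/2}$. Poisson summation gives
$$\sum_{n\in\mathbb Z}\chi(t+2nT')e^{i\omega(t+2nT')}=\frac1{2T'}\sum_k\widehat\chi(\omega_k-\omega)e^{i\omega_kt}.$$
For $|t|\le T$, the left side is $e^{i\omega t}+O(e^{-cT})$. The terms on the right with $|\omega_k-\omega|>\delta$ contribute $O(e^{-cT})$. Taking imaginary parts shows that $\operatorname{dist}(\sin(\omega\,\cdot),\mathcal F)\le Ce^{-cT}$ uniformly for $\omega\in I$.

Proposition 2 now yields
$$\lambda_*(\alpha/T,T)\le Ce^{-cT}+\frac CT\int\!\!\int_0^T\Big|\int e^{-i\omega t}\,\mathfrak m_q(d\omega)\Big|^2dt\,dq .$$
The last term tends to $C\eta^2$ by Wiener's theorem and dominated convergence. ∎

## Appendix C. Proof of Theorem 2

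### C.1 A Trace Inequality

For an even integer $s\ge4$, put $\phi(Y)=\operatorname{tr}|Y|^s$, and let $\phi'$ be its real differential.

**Lemma 1.** *If $Y,D$ are square matrices and $b\ge s\|D\|$, then*
$$\phi(Y-D)-\phi(Y)+\phi'(Y)[D]\le s^2\operatorname{tr}\big[(|Y^*|^{s-2}+b^{s-2})DD^*\big]+s^2\operatorname{tr}\big[(|Y|^{s-2}+b^{s-2})D^*D\big].$$

*Proof.* By Hermitian dilation, it suffices to bound the left side by $2s^2\operatorname{tr}[(Y^{s-2}+b^{s-2})D^2]$ for Hermitian $Y,D$. By continuity, we may take $Y$ invertible. We use an interpolation argument of the kind found in [18].

Consider a word with $n\ge2$ factors $D$ in the expansion of $\operatorname{tr}(Y-D)^s$. Its trace is bounded in modulus by
$$\sup_{U_1,\dots,U_n}\Big|\operatorname{tr}\prod_{i=1}^n\big(U_i|Y|^{a_i}D\big)\Big|,\qquad a_i\ge0,\quad\sum_ia_i=s-n,$$
where the $U_i$ are unitaries commuting with $Y$. By the three-lines theorem, this supremum is log-convex in $(a_i)$. It is therefore largest at a vertex of the simplex. There, cyclicity and Cauchy–Schwarz bound it by $\|D\|^{n-2}\operatorname{tr}(|Y|^{s-n}D^2)$.

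Since $\binom sn\le\binom s2\binom{s-2}{n-2}$, these words contribute at most $\binom s2\operatorname{tr}[(|Y|+b/s)^{s-2}D^2]$. Finally, $(y+b/s)^{s-2}\le e\,(y^{s-2}+b^{s-2})$ for $y\ge0$. ∎

### C.2 The Case of Projections

**Proposition 3.** *Let $\beta>1$, $0<\tau<\beta$ and $\varepsilon>0$. There is a constant $C$ such that the following holds for $N\ge3$ and $0<\mu\le e^{-C\sqrt{\log N}}$.*

*Let $V_x:\mathbb C^r\to\mathbb C^n$ be at most $N$ isometries, with $n\le N$, and put $P_x=V_xV_x^*$. Suppose that $\sum_xw_xP_x=I$ with $w_x\ge0$. Let $\sim$ be a symmetric reflexive relation such that*
$$\sum_{y\sim x}w_y\le\mu\quad\text{for all }x,\qquad\|V_x^*V_y\|\le\mu\quad\text{for }x\not\sim y .$$
*Give each $x$ an independent Poisson clock of rate $w_x$. With probability at least $1-\varepsilon$, some pairwise nonadjacent indices whose clocks ring by time $\tau$ satisfy*
$$\sum P_x\succeq(1-\beta^{-1/2})(\tau-\sqrt\beta)\,I .$$

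*Proof.* Put $\ell=\sqrt{\log N}$ and $M=e^{C\ell/5}$. Increasing $\mu$ weakens the hypotheses, so we take $\mu=M^{-5}$. In this proof, $C$ is a fixed large constant. The constants $c,c',h$ and those implicit in $O(\cdot)$ depend only on $\beta$ and $\tau$.

**Step 1: The process.** Initially, $x$ is *alive* if $w_x\ge\mu/N$. When the clock of an alive index $z$ rings, $z$ is accepted and every $x\sim z$ dies. Let $U_t$ be the sum of the accepted projections, and put $\Sigma_t=\sum_{x\text{ alive}}w_xP_x\preceq I$.

Set $\vartheta=M^{-2}$ and $f=\beta^{-1/2}e^{i\vartheta}$. Starting from $F_0=fI$, let
$$\dot F=F\Sigma_tF\quad\text{between acceptances},\qquad F\mapsto F-FP_zF\quad\text{when $z$ is accepted}.$$
The drift exactly compensates the jumps. Write $F_{xy}=V_x^*FV_y$ and $Y_{xy}=F_{xy}-fV_x^*V_y$. Let $\sigma$ be the first time at which one of the following conditions fails:

- (i) $\|U_t\|<M$ and $\|I-\Sigma_t\|<\mu M$;
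- (ii) $\|F_t\|<M$;
- (iii) $\|Y_{xy}\|<\mu M$ for all alive $x,y$.

The process is well defined up to and including $\sigma$. We show that $\mathbb P(\sigma\le\tau)$ is small.

**Step 2: Condition (i).** Let $n_x$ count the rings of $x$ by time $\tau$. Suppose that $0\preceq B_x\preceq I$ and $\sum_xw_xB_x\preceq I$. Then
$$\log\mathbb E\,e^{n_xB_x}=\tau w_x(e^{B_x}-I)\preceq(e-1)\tau w_xB_x .$$
The matrix Laplace-transform bound [8, Theorem 3.6] gives
$$\mathbb P\Big(\Big\|\sum_xn_xB_x\Big\|\ge M-1\Big)\le Ne^{(e-1)\tau-M+1}.$$
Apply this with $B_x=P_x$ and with $B_x=\mu^{-1}\sum_{y\sim x}w_yP_y$. The initially dead indices have total weight at most $\mu$. Hence (i) holds throughout $[0,\tau]$, except with a probability that tends to zero as $C\to\infty$, uniformly in $N$.

**Step 3: Comparison with a resolvent.** Let $t\le\tau$ and $t<\sigma$. Between jumps, $F^{-1}$ has derivative $-\Sigma_t$. At an acceptance, it changes by $V_z(I-F_{zz})^{-1}V_z^*$. Conditions (i) and (iii) therefore give
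$$(1-f)F_t^{-1}=U_t-\zeta_t+\Delta_t,\qquad\zeta_t=(1-f)(t-1/f),\qquad\|\Delta_t\|\le c\mu M^2=cM^{-3}.\tag{5}$$
Here $\operatorname{Im}\zeta_t=\beta^{-1/2}(\beta-t)\sin\vartheta$ is comparable to $M^{-2}$.

Put $G=F/(1-f)$. Then
$$\operatorname{Im}G=G(\operatorname{Im}\zeta_t-\operatorname{Im}\Delta_t)G^*\succeq\tfrac12(\operatorname{Im}\zeta_t)\,GG^*,$$
and the same inequality holds with $G^*G$. For alive $x$, condition (iii) gives $\|\operatorname{Im}(V_x^*GV_x)\|\le cM^{-2}$. Consequently, for some $h\ge1$,
$$\|V_x^*F\|^2\le h,\qquad\|FV_x\|^2\le h\qquad\text{for all alive }x.\tag{6}$$

**Step 4: Condition (iii).** Choose an even $s\in[\ell+10,\ell+12)$, and put
$$\Phi=\sum_{x,y\text{ alive}}w_xw_y\,\phi(Y_{xy}),\qquad\Phi_*=N^2\mu^s .$$
Since $\sum_xw_x=n/r$, we have $(\sum_xw_x)^2r\mu^s\le\Phi_*$. We estimate the generator $\mathcal L\Phi$ before time $\sigma$.

Fix an alive pair $(x,y)$. Acceptance of an index adjacent to $x$ or $y$ removes this pair, which can only decrease its contribution. By (6), such indices contribute a matrix of norm at most $2\mu h$ to $\dot Y_{xy}$. Their effect on the derivative of $\phi(Y_{xy})$ is at most
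$$2sh\mu\operatorname{tr}|Y_{xy}|^{s-1}\le2sh\big(\phi(Y_{xy})+r\mu^s\big).$$

Every other alive $z$ produces the compensated jump $-D$, where $D=F_{xz}F_{zy}$. By (iii), $\|D\|\le(2\mu M)^2$, so Lemma 1 applies with $b=\mu$. We also have $F_{zy}F_{zy}^*\preceq2(|Y_{zy}^*|^2+\mu^2)$.

For nonnegative numbers $a,a'$,
$$(a^{s-2}+\mu^{s-2})(a'^2+\mu^2)\le4(a^s+a'^s+\mu^s).$$
Expand $F_{xz}$ in eigenbases of $|Y_{xy}^*|$ and $|Y_{zy}^*|$ and apply this inequality. The first trace in Lemma 1 is then at most
$$8\operatorname{tr}\big[(|Y_{xy}^*|^s+\mu^s)F_{xz}F_{xz}^*\big]+8\operatorname{tr}\big[|Y_{zy}^*|^sF_{xz}^*F_{xz}\big].$$
Multiply by $w_xw_yw_z$ and sum over all alive triples. By (6) and $\Sigma_t\preceq I$,
$$\sum_zw_zF_{xz}F_{xz}^*\preceq hI,\qquad\sum_xw_xF_{xz}^*F_{xz}\preceq hI .$$
The total is thus at most $16h(\Phi+\Phi_*)$. The second trace in Lemma 1 is handled in the same way after taking adjoints.

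We obtain $\mathcal L\Phi\le cs^2(\Phi+\Phi_*)$. By Dynkin's formula, $e^{-cs^2t}(\Phi_t+\Phi_*)$, stopped at $\sigma\wedge\tau$, is a nonnegative supermartingale. Moreover, $\Phi_0=0$.

Failure of (iii) at $\sigma$ forces $\Phi_\sigma\ge(\mu/N)^2(\mu M)^s$. The probability that this happens by time $\tau$ is at most
$$e^{cs^2\tau}N^4M^{10-s}\le e^{(c'-C/5)\ell^2}.$$

**Step 5: Condition (ii).** The jumps of $F$ are $-D_z$, where $D_z=FP_zF$. By (6),
$$\|D_z\|\le h,\qquad\sum_{z\text{ alive}}w_zD_zD_z^*\preceq hFF^*,\qquad\sum_{z\text{ alive}}w_zD_z^*D_z\preceq hF^*F .$$
Lemma 1 with $b=sh$ gives $\mathcal L\phi(F)\le4s^2h\big(\phi(F)+N(sh)^s\big)$. As in Step 4, condition (ii) fails at $\sigma\le\tau$ with probability at most
$$2N(sh)^se^{cs^2\tau}M^{-s}\le e^{(c'-C/5)\ell^2}.$$
Thus $\mathbb P(\sigma\le\tau)\le\varepsilon$ for large $C$.

**Step 6: The barrier is never crossed.** Suppose that $\sigma>\tau$. By (ii) and (5), the distance from $\zeta_t$ to the spectrum of $U_t$ is at least $c/M$. Since $\operatorname{Im}\zeta_t=O(M^{-2})$,
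$$|\lambda_{\min}(U_t)-\operatorname{Re}\zeta_t|\ge c/(2M)\qquad\text{on }[0,\tau].$$
The difference inside the absolute value is positive at $t=0$. It is continuous except for upward jumps, so it remains positive. Hence
$$\lambda_{\min}(U_\tau)>\operatorname{Re}\zeta_\tau=\tau+1-(\tau\beta^{-1/2}+\beta^{1/2})\cos\vartheta\ge(1-\beta^{-1/2})(\tau-\sqrt\beta).\qquad∎$$

### C.3 Reduction to Projections

We first bound $\kappa$. Condition (3) gives $p_i\le\mu/\kappa$, so $\kappa\le N$. Choose $i$ maximizing $\|X_i\|$. Since $\sum_j\kappa p_jX_j=I$, we have $\|X_i\|\ge1/\kappa$ and
$$\|X_i\|\le\sum_j\kappa p_j\|X_i^{1/2}X_j^{1/2}\|^2\le\mu\|X_i\|+\kappa\mu^2 .$$
Hence $\kappa\ge1/(2\mu)$ for small $\mu$.

Let $K$ be the least prime not below $\kappa$, and put $\kappa'=K+1$. By the prime number theorem, $\kappa'/\kappa\to1$ as $\mu\to0$. Set $X_j'=(\kappa/\kappa')X_j$.

For $a,b\in\mathbb Z/K\mathbb Z$, define unit vectors in $\mathbb C^K$ by
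$$e_{ab}(l)=K^{-1/2}e^{2\pi i(al+bl^2)/K}.$$
For fixed $b$, they form an orthonormal basis. By the Gauss sum formula, distinct vectors have inner products of modulus at most $K^{-1/2}$.

For each index $x=(j,\pm,a,b)$, define an isometry into $\mathbb C^r\oplus(\mathbb C^r\otimes\mathbb C^K)$ and a weight by
$$V_xv=\Big(X_j'^{1/2}v,\ \pm(I-X_j')^{1/2}v\otimes e_{ab}\Big),\qquad w_x=\frac{\kappa'p_j}{2K^2}.$$
The signs cancel the off-diagonal blocks of $\sum_xw_xV_xV_x^*$. Also, $\sum_j\kappa'p_jX_j'=I$ and $\sum_j\kappa'p_j(I-X_j')=KI$. Therefore $\sum_xw_xV_xV_x^*=I$.

Call two new indices adjacent if their labels $j$ are adjacent or their pairs $(a,b)$ coincide. Each neighborhood has weight at most $2\mu+\kappa'/K^2\le6\mu$. Nonadjacent isometries have overlap at most $\mu+K^{-1/2}$. Both quantities are at most $3\sqrt\mu$, and the new dimension and number of indices are at most $N^5$.

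Proposition 3 thus applies after enlarging $C$. Nonadjacent indices have distinct labels $j$. Compressing its conclusion to $\mathbb C^r$ gives
$$\sum_jX_j\succeq(1-\beta^{-1/2})(\tau-\sqrt\beta)\,I,$$
where the sum runs over the distinct labels that ring by time $\tau$.

The labels of successive rings are independent with law $p$. The number of rings by time $\tau$ is Poisson with mean $\tau\kappa'$. For fixed $\tau<\beta$, it is at most $\beta\kappa\le k$ with probability tending to one as $\mu\to0$. Taking $\tau$ close to $\beta$ proves Theorem 2. ∎

## Appendix D. Proof of Theorem 1(a)

### D.1 Decay on Energy Surfaces

Let $\nu_x(\omega)\,d\omega$ be the image of the measure $e^{iq\cdot x}dq$ under $E$. In particular, $\nu_0=\nu$.

**Lemma 2.** *If $d\ge3$ and the analytic function $E$ satisfies Assumption 2, then $\|\nu_x\|_\infty\le C(1+|x|)^{-a}$ for some $a\in(0,1/2]$.*

*Proof.* By the coarea formula, $\nu_x(\omega)$ is the integral of $e^{iq\cdot x}/|\nabla E|$ over the surface $E=\omega$. We decompose it with a smooth partition of unity.

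Consider a regular point and a unit vector $e$. The restriction of $e\cdot q$ to the level surface has a nonzero derivative of some positive order at that point. Otherwise, analyticity would make $E$ constant on a hyperplane. This property is open in the point, in $e$, and in $E\in C^\infty$. On compact sets of regular points, the order and the lower bound on the derivative are therefore uniform.

We use van der Corput's estimate [19, Chapter VIII, Proposition 5]. If a derivative of order $k\ge1$ of a phase $\psi$ is bounded away from zero on the support of a smooth cutoff $\chi$, then $\int e^{it\psi}\chi=O(|t|^{-1/k})$. The bound is uniform for bounded $C^{k+1}$ norms. This proves the claim away from the critical points.

Near a critical point $q_0$, use dyadic shells $|q-q_0|\asymp2^{-j}$. The rescaled functions $4^j\big(E(q_0+2^{-j}q)-E(q_0)\big)$ converge smoothly to a nondegenerate quadratic form. For $d\ge3$, this form is not constant on a hyperplane, because its isotropic subspaces have dimension at most $d/2<d-1$. The preceding estimate is thus uniform over the rescaled shells.

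After decreasing $a$ if necessary, the $j$-th shell contributes at most
$$C2^{-j(d-2)}(1+2^{-j}|x|)^{-a}\le C2^{-j(d-2-a)}(1+|x|)^{-a}.$$
These bounds are summable in $j$. ∎

In particular, $\alpha_c<\infty$.

### D.2 Removal of the Background

Let $I_T=[\sqrt T,T-\sqrt T]$. Define $B_x:L^2(I_T)\to\ell^2(\mathbb Z^d)$ by
$$\widehat{B_xv}(q)=e^{-iq\cdot x}\int_{I_T}\sin(E(q)t)\,v(t)\,dt,$$
and put $B_Sv=\sum_{x\in S}B_xv_x$. For an operator $B$, write $\mathsf s(B)=\inf_{\|z\|=1}\|B^*z\|$.

Choose a real even Schwartz function $k$ whose Fourier transform takes values in $[0,1]$, equals one on $\pm E(\mathbb T^d)$, and vanishes on the supports of all $\mathfrak m_q$. The map $\mathcal Kv=1_{[0,T]}(k*v)$ is a contraction. Assumption 1 gives
$$\int_{\mathbb R}\widehat R(q,t)(k*v)(t)\,dt=Z(q)\int_{I_T}\sin(E(q)t)\,v(t)\,dt .$$
Restricting the left integral to $[0,T]$ changes it by at most $CT^{-1}\|v\|$, uniformly in $q$.

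Apply this with $v=\sum_xe^{-iq\cdot x}v_x$ and use Parseval's identity. We obtain $\|J_S\mathcal K-ZB_S\|\le C/T$ for every $S$, where $Z$ acts as a Fourier multiplier. Hence
$$\sqrt{\lambda(S,T)}\ge Z_{\min}\,\mathsf s(B_S)-C/T.\tag{7}$$

### D.3 Reduction to a Finite Torus

Let $L=\lceil T^2\rceil$ and $S=S_0+L\mathbb Z^d$. Let $B_x^L$ be defined like $B_x$ on $(\mathbb Z/L\mathbb Z)^d$, with momenta in $(2\pi/L)\mathbb Z^d$.

In the definition of $B_S$, replace $E(q)$ by its value at the nearest such momentum. By Parseval's identity, this changes the operator by at most $CT^{3/2}/L$. In the Floquet decomposition with respect to $L\mathbb Z^d$, every fiber of the modified operator equals $B^L_{S_0}$, up to unimodular factors on the inputs. Therefore
$$\mathsf s(B_S)\ge\mathsf s(B^L_{S_0})-CT^{-1/2}.\tag{8}$$

### D.4 Application of Theorem 2

Take $W_x=B_x^L(B_x^L)^*$, so that $m=r=L^d$, and let $p$ be uniform. Then $L^dW(p)$ is the Fourier multiplier $b(E(q))$, where
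$$b(\omega)=\int_{I_T}\sin^2(\omega t)\,dt=T/2+O(\sqrt T)$$
uniformly on the band.

The operator $K_{xy}=(B_x^L)^*\,b(E)^{-1}B_y^L$ has kernel
$$L^{-d}\sum_qe^{iq\cdot(x-y)}\,\frac{\sin(E(q)t)\sin(E(q)t')}{b(E(q))}.$$
Represent $x-y$ with $|x-y|_\infty\le L/2$. The $q$-derivatives of order $n$ of the fraction are $O(T^n)$, while $L\ge T^2$. Poisson summation therefore replaces the normalized sum by the integral over $\mathbb T^d$, with error $O(T^{-10})$.

The resulting operator is the sine transform, followed by multiplication by $\nu_{x-y}/b$, followed by the adjoint sine transform. The sine transform on the half-line has squared norm $\pi/2$. Hence
$$\|K_{xy}\|\le\frac{\pi+o(1)}T\,\|\nu_{x-y}\|_\infty+O(T^{-9}),\tag{9}$$
uniformly in $x,y$.

Fix $\alpha'\in(\alpha_c,\alpha)$ and $\beta\in(1,\alpha/\alpha')$, and put $\kappa=\alpha'L^d/T$. By (9), $\|X_x\|=L^d\|K_{xx}\|/\kappa\le1$ for large $T$. By (9) and Lemma 2,
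$$\|X_x^{1/2}X_y^{1/2}\|=L^d\|K_{xy}\|/\kappa\le C(1+|x-y|)^{-a}+CT^{-8}.$$

Take $\mu=T^{-a/(2d)}$. Each site then has at most $C\sqrt T$ adjacent sites, so the left side of (3) is at most $CT^{-1/2}\le\mu$. Since $\log N=O(\log T)$, the inequality $\mu\le e^{-C\sqrt{\log N}}$ holds for every fixed $C$ once $T$ is large. Finally, $\lfloor\alpha L^d/T\rfloor\ge\beta\kappa$.

Theorem 2 now shows that, for every $\varepsilon>0$ and all large $T$, with probability at least $1-\varepsilon$,
$$\mathsf s(B^L_{S_0})^2\ge\big((\sqrt\beta-1)^2-\varepsilon\big)\big(\alpha'/2-o(1)\big).$$
The periodic placement has density at most $\alpha/T$. Combine this bound with (7) and (8), and then let $\varepsilon\to0$, $\beta\to\alpha/\alpha'$ and $\alpha'\to\alpha_c$. This proves Theorem 1(a). ∎
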